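# The Sequence Length Needed to Identify a Generic Mixture of Markov Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how long the observed sequences must be for their distribution to determine a mixture of $K$ stationary Markov sources of order $D$ over $q$ letters. Whenever $K\ge2$ and $\log_qK\le q^{D/2}/20$, the minimum length for almost every mixture is $D+\log_qK+O(1)$, with an absolute constant. If in addition $q\ge4$ and both $K$ and $q^D$ exceed an absolute constant, it is $D+\lfloor\log_qK\rfloor+2$ or $D+\lfloor\log_qK\rfloor+3$. Thus, in this range, generic mixtures become identifiable within a bounded number of symbols of the point where a parameter count first allows it. We give explicit bounds on the number of identifiable sources and derive the asymptotic redundancy of memory-assisted coding with the maximum likelihood estimate.**

## I. Introduction

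Let $\mathcal A$ be an alphabet of $q\ge2$ letters. In a stationary Markov source of order $D\ge1$, the law of each letter given the past depends only on its context, the $D$ letters before it. Such a source has $d=(q-1)q^D$ free transition probabilities. Suppose that each observed sequence has length $n$ and comes from one of $K$ sources, drawn afresh with probabilities $w_1,\dots,w_K$. Its distribution is

$$m_{\mathbf\Theta}(x)=\sum_{j=1}^Kw_j\,p_{\theta_j}(x),\qquad x\in\mathcal A^n,\tag{1}$$

where $\mathbf\Theta$ collects the weights and the transition probabilities $\theta_j$. However many sequences are observed, they reveal no more than (1). The question is how large $n$ must be for (1) to determine $\mathbf\Theta$.

For one source, $n=D+1$ is enough. Abdi and Fekri [1] proposed to identify a mixture from many short sequences and to use the result for compression. Their consistency theorem also asks only for $n>D$. It assumes, however, that the posterior probabilities of the sources are supplied, and their algorithm estimates these by expectation maximization. They leave open at what length the unlabeled data contain enough information.

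A mixture of $K$ binary memoryless sources needs $2K-1$ symbols [2]. For generic mixtures of independent, non-identically distributed symbols, $2\lceil\log_qK\rceil+1$ suffice [3]. The model (1) is a hidden Markov source with $Kq^D$ states, so classical equivalence results give a length of order $Kq^D$ [4]. The logarithmic bounds for generic hidden Markov sources [5] do not apply, because mixtures form a null set among them.

For first-order chains, parameter counts are studied in [6], identification under rank conditions in [7]–[9], and clustering of long sequences in [10]. Rank methods cut a sequence at a context and ask that the matrix of pasts against futures have rank $K$. For order $D$, such a matrix exists only if $n\ge D+2\log_qK$.

In this paper we show that, for almost every mixture with $K\ge2$ and $\log_qK\le q^{D/2}/20$, the minimum length is

$$D+\log_qK+O(1),$$

uniformly in $q$, $D$ and $K$. This range runs from two sources to a number doubly exponential in $D$. No separation between the sources is assumed. In [1], the unknown source index adds at most $\log K$ bits to the entropy. Here it adds about the same amount, counted in letters, to the length needed for identification.

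Section II proves that mixtures are identifiable up to an explicit number of sources. Section III gives the converse, the minimum length and the application to compression. Numerical values and the conclusion follow, and most lemmas are proved in the appendices.

### A. Notations

We take $\mathcal A=\{0,\dots,q-1\}$, write $\mathbf 0=0^D$, and put

$$n=D+1+h.$$

A *source* is always a stationary Markov source of order $D$. Its parameters are $\theta_{s,a}$ for $s\in\mathcal A^D$ and $a\ne0$, and $\theta_{s,0}=1-\sum_{a\neq0}\theta_{s,a}$.

A mixture is *identifiable at length $n$* if no other mixture of at most $K$ sources gives the same distribution (1), apart from reordering. The competing sources may have zero transition probabilities. "Almost every" refers to Lebesgue measure on the $K(d+1)-1$ parameters. The Kullback-Leibler divergence on $\mathcal A^n$, in bits, is $D^{(n)}$.

For $h\ge1$, let $\nu=\min(h,\lceil D/2\rceil)$ and

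$$\gamma_q=\begin{cases}1/8,&q=2,\\(q-1)(q-2)/q^2,&q\ge3,\end{cases}\qquad \sigma=\left(\gamma_q-16\nu^2q^{-\nu}-4h^2q^{-D}\right)q^h.\tag{2}$$

## II. Mixture Identification

The main step is to show that the tangent spaces of the model at many general sources are linearly independent. We first pass to a monomial model. We then show that its tangent spaces are nearly independent, and that any dependence would grow too quickly for this to be possible.

Until Theorem 7, assume $h\ge2$ and $\sigma>0$. For $q=2$, this forces $h\ge3$.

### A. Single Source

For $x\in\mathcal A^n$, set $x_i=0$ for $i\le0$ and let $c_i=x_{i-D+1}^i$ be the context after $i$ letters. Define $\tau(x)\in\mathbb Z^d$ by

$$\tau_{s,a}(x)=\left|\{0\le i<n:\ c_i=s,\ x_{i+1}=a\}\right|,\qquad a\neq0.$$

Let $|x|$ be the number of nonzero letters of $x$. For $z\in\mathbb C^d$, write $z^\tau=\prod z_{s,a}^{\tau_{s,a}}$.

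**Lemma 1.** *The vector $p_\theta$ is a rational function of $\theta$. The map*

$$\Phi_t(z)=\left(t^{-|x|}p_{tz}(x)\right)_{x\in\mathcal A^n}$$

*extends analytically in $(t,z)$ to $t=0$, and $\Phi_0(z)=(z^{\tau(x)})_x$.*

*Proof.* At $\theta=0$, every context leads to the absorbing context $\mathbf 0$, so the linear equations for the stationary law $\pi_\theta$ have a unique solution. Hence $\pi_\theta$ is rational and regular at $0$, where it is the point mass at $\mathbf 0$.

Now write $p_\theta(x)=\sum_s\pi_\theta(s)p_\theta(x|s)$, where $s$ is the context preceding $x$. Each polynomial $p_{tz}(x|s)$ is divisible by $t^{|x|}$. After division, only $s=\mathbf 0$ contributes at $t=0$, and it contributes $z^{\tau(x)}$. ■

A *head* is a word $u\in\mathcal A^h$ with $u_1\ne0$. There are $H=(q-1)q^{h-1}$ heads, and $\sigma\le H$. We use the words $x=usb$, where $u$ is a head, $s\in\mathcal A^D$ and $b\in\mathcal A$. The pair $(u,s)$ determines $c_0,\dots,c_{n-1}$, with $c_0=\mathbf 0$ and $c_{n-1}=s$. If $e_{s,b}$ denotes a unit vector, then

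$$\tau(usb)=\tau(us0)+e_{s,b},\qquad b\ne0.\tag{3}$$

We record two facts about repeated contexts.

**(R1)** The contexts $c_0,\dots,c_D$ have different numbers of leading zeros. Thus $c_i=c_j$ with $i<j\le n-1$ forces $j>D$, which leaves $h$ values of $j$.

**(R2)** For fixed $i<j$ with $j>D$, at most $H$ pairs $(u,s)$ satisfy $c_i=c_j$. Indeed, the $h$ letters of $us$ outside $c_j$ include $u_1$, and they determine the letters inside $c_j$ from left to right.

Let $\mathcal M$ be the set of all vectors $\tau(usb)$, and let $\mathcal L$ be the space of affine functions on $\mathbb C^d$. For $z\in(\mathbb C^*)^d$, put

$$T_z=\left\{\left(z^\tau\varphi(\tau)\right)_{\tau\in\mathcal M}:\ \varphi\in\mathcal L\right\}.$$

By (3), $\dim T_z=d+1$. On the words $usb$, and up to repeated coordinates, $T_z$ is the span of $\Phi_0(z)$ and its partial derivatives.

### B. Mixture of Sources

For general $z_1,\dots,z_{k+1}$, define

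$$\delta_k=\dim\left(T_{z_{k+1}}\cap(T_{z_1}+\dots+T_{z_k})\right).$$

Then $0=\delta_0\le\delta_1\le\cdots$, and

$$\dim(T_{z_1}+\dots+T_{z_k})=k(d+1)-\sum_{i<k}\delta_i.\tag{4}$$

The *support* of a subspace $F\subseteq\mathcal L$ is the set of points of $\mathcal M$ at which some member of $F$ is nonzero.

**Lemma 2.** *The support of every subspace $F\subseteq\mathcal L$ has at least $\sigma\dim F$ points.*

*Proof.* See appendix A. ■

The next lemma uses Draisma's tropical method [11], with one source assigned to each head. Its error term does not depend on $D$.

**Lemma 3.** $\displaystyle\sum_{k<H}\delta_k\le h^2q^{h+1}$.

*Proof.* See appendix B. ■

**Lemma 4.** *If $k<\sigma$ and $\delta_k>0$, then $\delta_{k+1}>\delta_k$.*

*Proof.* See appendix C. ■

The proof of Lemma 4 starts from the observation that two equal positive defects produce a fixed subspace. This idea goes back to Ådlandsvik [12]. Blomenhofer and Casarotti [13] exclude such a subspace by means of an irreducible group action. No such action is available here, and Lemma 2 takes its place. Lemma 3 is what allows $K$ to be much smaller than $d$.

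Let $X$ be the projective Zariski closure of the vectors $p_\theta$. It is irreducible, and it has dimension $d$ because $p_\theta$ determines a general $\theta$. Its Gauss map sends a smooth point to its tangent space, and is *non-degenerate* if it is generically finite.

**Lemma 5.** *The Gauss map of $X$ is non-degenerate.*

*Proof.* See appendix D. ■

We pass from dimension to uniqueness with the following result. Here $\operatorname{Sec}_k(Y)$ is the closure of the union of the spans of $k$ points of $Y$.

**Theorem 6** (Massarenti and Mella [14, Thm. 1.5])**.** *Let $Y\subset\mathbb P^R$ be an irreducible complex variety of dimension $d$ that lies in no hyperplane and has non-degenerate Gauss map. Suppose that $(K+1)d+K\le R$ and $\dim\operatorname{Sec}_{K+1}(Y)=(K+1)d+K$. Then a general point of $\operatorname{Sec}_K(Y)$ lies on a unique $(K-1)$-plane spanned by $K$ points of $Y$.*

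**Theorem 7.** *Let $q\ge2$, $D\ge1$ and $h\ge1$, and let $\sigma$ be given by (2). If*

$$1\le K\le\sigma-2hq^{(h+1)/2},\tag{5}$$

*then almost every mixture of $K$ sources is identifiable at length $D+1+h$. The Jacobian of $\mathbf\Theta\mapsto m_{\mathbf\Theta}$ has full column rank almost everywhere.*

*Proof.* Condition (5) implies $h\ge2$ and $\sigma>0$. Let $k_0$ be the least index with $\delta_{k_0}>0$. By Lemma 4, $\delta_k\ge k-k_0+1$ for $k_0\le k<\sigma$. If $k_0<\sigma$, Lemma 3 therefore gives

$$\tfrac12(\sigma-k_0)^2\le h^2q^{h+1}.$$

In either case,

$$k_0\ge\sigma-\sqrt2\,hq^{(h+1)/2}\ge K+1.$$

By (4), $K+1$ general spaces $T_z$ are independent.

By Lemma 1, this independence persists for $\Phi_t$ with small $t\ne0$. That map differs from $\theta\mapsto p_\theta$ only by invertible scalings. Hence the vectors $p_{\theta_j}$ and their partial derivatives, at $K+1$ general points, are linearly independent. This proves the assertion about the Jacobian. It also shows that $\dim\operatorname{Sec}_k(X)=k(d+1)-1$ for $k\le K+1$. With Lemma 5, Theorem 6 applies to $X$ in its linear span.

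The codimension of $X$ in this span is at least $K$. By the trisecant lemma [15, Prop. 2.6], the span of $K$ general points of $X$ then contains no other point of $X$. So, outside a proper algebraic set of parameters:

- $m_{\mathbf\Theta}$ lies in the span of no $K-1$ points of $X$;
- the only $K$ points of $X$ whose span contains $m_{\mathbf\Theta}$ are $p_{\theta_1},\dots,p_{\theta_K}$.

The real parameters in the exceptional set have measure zero.

It remains to check that sources with zero probabilities also lie in $X$. The law $p$ on $\mathcal A^n$ is a continuous function of its $(D+1)$-letter marginal. This is clear at words of positive probability, and it follows at the other words because the total mass is one. Mixing the marginal with a little of the uniform law thus exhibits any source as a limit of positive ones.

Every competing mixture therefore has the same sources. By linear independence it has the same weights. ■

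## III. Minimum Length of the Sequences

Two counting arguments limit the number of identifiable sources. One uses stationarity. The other uses the fact that long words can be rearranged without changing their probability, as in sequence reconstruction [16], [17].

Call two words *equivalent* if they have the same first $D$ letters, the same last $D$ letters, and the same number of occurrences of each word of length $D+1$. Put

$$\rho=(7/8)^{\lfloor n/(16q^{D/2})\rfloor}.$$

**Lemma 8.** *There are at most $\rho q^n$ equivalence classes in $\mathcal A^n$.*

*Proof.* See appendix E. ■

**Theorem 9.** *Let $h\ge0$ and $K\ge2$. If $K\ge\min(1,2\rho)\,q^h$, then almost every mixture of $K$ sources has the same distribution at length $D+1+h$ as a continuum of other mixtures.*

*Proof.* The $n$-letter marginals of stationary processes are normalized circulations on the de Bruijn graph with $q^{n-1}$ vertices. They lie in an affine space of dimension $q^n-q^{n-1}=dq^h$. This is less than $K(d+1)-1$ when $K\ge q^h$ and $K\ge2$.

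Also, $m_{\mathbf\Theta}$ is constant on equivalence classes. By Lemma 8, it lies in an affine space of dimension at most $\rho q^n-1\le2\rho dq^h-1$. This is less than $K(d+1)-1$ when $K\ge2\rho q^h$.

In both cases the rank of $\mathbf\Theta\mapsto m_{\mathbf\Theta}$ is less than the number of parameters. The rank is locally constant outside a null set, and there the fibers have positive dimension. ■

Write the right side of (5) as $(\gamma_q-\varepsilon)q^h$, where

$$\varepsilon=16\nu^2q^{-\nu}+4h^2q^{-D}+2hq^{-(h-1)/2}.$$

The first term is at most $16(\log_2y)^2/y$ with $y=q^\nu\ge\min(q^h,q^{D/2})$. For $h\ge2$, the last is at most $2y^{-1/4}\log_2y$ with $y=q^h$. Hence there is an absolute integer $B\ge5$ such that

$$\varepsilon\le\tfrac1{16}\quad\text{if}\quad 2\le h\le q^{D/2}/16\ \text{ and }\ \min(q^h,q^{D/2})\ge2^B.\tag{6}$$

In this range, the largest number of generically identifiable sources lies between $\lfloor q^h/16\rfloor$ and $q^h$. The scale $q^{D/2}$ cannot be improved: by Theorem 9, that number is $o(q^h)$ when $h/q^{D/2}\to\infty$. For fixed $h\ge2$ and $q\to\infty$, it is $(1-o(1))q^h$, uniformly in $D$.

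Let $n^*$ be the least length at which almost every mixture of $K$ sources is identifiable.

**Theorem 10.** *There is an absolute constant $C$ such that, for all $q\ge2$, $D\ge1$ and $K\ge2$ with $\log_qK\le q^{D/2}/20$,*

$$2\le n^*-D-\lfloor\log_qK\rfloor\le C.$$

*If also $K\ge C$ and $q^D\ge C$, the upper bound can be replaced by $3$ for $q\ge4$, by $4$ for $q=3$, and by $6$ for $q=2$.*

*Proof.* Let $\ell=\lfloor\log_qK\rfloor$. By Theorem 9, almost no mixture is identifiable at length $D+1+\ell$. The same is then true at all shorter lengths, which gives the lower bound.

Suppose first that $q^{D/2}\ge\max(2^B,80B)$. Then every $h\le\ell+B$ satisfies $h\le q^{D/2}/16$. Let $b=2,3,5$ for $q\ge4$, $q=3$ and $q=2$, respectively. In each case,

$$\gamma_q-\tfrac1{16}\ge q^{1-b}.$$

Since $K<q^{\ell+1}$, (6) shows that (5) holds with $h=\ell+B$. If $K\ge2^B$, it also holds with $h=\ell+b$. Theorem 7 gives both upper bounds.

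Only finitely many triples $(q,D,K)$ remain, so it suffices to show that $n^*$ is finite for each. Word probabilities are polynomials in the weights, initial laws and transition probabilities. By Hilbert's basis theorem, there is a length at which agreement of two mixtures implies agreement at all lengths.

Suppose that the true sources are distinct and positive, and hence ergodic. By uniqueness of the ergodic decomposition, each source of a competing mixture is a convex combination of them. It is therefore positive and ergodic, so it equals one of them. The weights then agree as well. ■

### A. Memory-Assisted Compression

Suppose that the encoder and decoder share $N$ independent sequences from (1). Both compute a maximum likelihood estimate $\widehat{\mathbf\Theta}$ over mixtures of $K$ sources, and a new sequence is coded with $m_{\widehat{\mathbf\Theta}}$. As in [1], the redundancy of the ideal code lengths is $D^{(n)}(m_{\mathbf\Theta}\|m_{\widehat{\mathbf\Theta}})$.

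**Corollary 11.** *Assume (5). For almost every $\mathbf\Theta$, and after reordering the sources, $\widehat{\mathbf\Theta}\to\mathbf\Theta$ almost surely as $N\to\infty$. The error is $O(N^{-1/2})$ in probability, and*

$$(2\ln2)\,N\,D^{(n)}(m_{\mathbf\Theta}\|m_{\widehat{\mathbf\Theta}})\ \longrightarrow\ \chi^2_{K(d+1)-1}$$

*in distribution.*

*Proof.* Let $f_N$ be the empirical law of the sequences. Almost surely,

$$D^{(n)}(f_N\|m_{\widehat{\mathbf\Theta}})\le D^{(n)}(f_N\|m_{\mathbf\Theta})\to0,$$

so $m_{\widehat{\mathbf\Theta}}\to m_{\mathbf\Theta}$. The weights and $(D+1)$-letter marginals form a compact parameter set on which (1) is continuous. Identifiability therefore gives consistency.

Near $\mathbf\Theta$, the model is a smooth, identifiable multinomial model with positive cell probabilities and a Jacobian of full rank. For such models, $\sqrt N(\widehat{\mathbf\Theta}-\mathbf\Theta)$ is asymptotically normal, with mean zero and covariance equal to the inverse Fisher information [18]. Expanding the divergence to second order gives the limit. ■

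## IV. Numerical Values

Table I evaluates Theorems 7 and 9. For example, sequences of seven bytes determine almost every mixture of sixteen million sources of order three. They determine almost no mixture of seventeen million.

**TABLE I. Bounds on the number of identifiable sources**

| $q$ | $D$ | $n$ | Almost all identifiable for $K\le$ | Almost none for $K\ge$ |
|---|---|---|---|---|
| 256 | 1 | 4 | 40,194 | 65,536 |
| 256 | 3 | 6 | 48,321 | 65,536 |
| 256 | 3 | 7 | 16,171,484 | 16,777,216 |
| 4 | 15 | 24 | 15,359 | 65,536 |
| 2 | 48 | 73 | 1,809,890 | 16,777,216 |

## V. Conclusion

For $\log_qK\le q^{D/2}/20$, a generic mixture of $K$ stationary sources of order $D$ is determined by sequences of length $D+\log_qK+O(1)$, and this is optimal up to the constant. The length needed beyond the memory is asymptotically half of what past-future rank conditions require.

Genericity is taken in the full order-$D$ family. Sources with pruned context trees form a null set in that family and are not covered. The results also give neither an efficient algorithm nor a non-asymptotic bound on $N$ at this length.

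## Appendix A: Proof of Lemma 2

Call $(u,s)$ *simple* if $c_0,\dots,c_{n-1}$ are distinct, except that $c_0=c_{n-1}$ is allowed. Call a context *regular* unless $q=2$ and it equals $0^{D-1}1$. We need two lemmas.

**Lemma 12.** *The map $\tau$ is injective on the words $usb$ with $(u,s)$ simple.*

*Proof.* Let $x,x'$ be two such words with the same $\tau$. For a context $c\ne\mathbf 0$, let $g(c)$ be the nonzero letter $a$ with $\tau_{c,a}>0$, or $0$ if there is none. Since $c$ occurs at most once, $g(c)$ is well defined, and it is the letter following $c$ in either word that visits $c$. If $x_1=x_1'$, the first $n-1$ letters therefore agree, and (3) gives $x=x'$.

Suppose that $x_1\ne x_1'$. Then $\tau$ records two departures from $\mathbf 0$, so $c_{n-1}=\mathbf 0$ in both words. Simplicity gives $x_h\ne0$. Since $h\ge2$, the set

$$Z=\{c\ne\mathbf 0:\ g(c)\ne0\}$$

is nonempty, and both words visit all of it.

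Let $c$ and $c'$ be the first members of $Z$ visited by $x$ and $x'$. Their only nonzero letters are $x_1$ and $x_1'$, so $c\ne c'$. Following $g$ leads from $c$ to $c'$ along $x$, and from $c'$ to $c$ along $x'$, without meeting $\mathbf 0$. Hence $x$ enters a cycle that avoids $\mathbf 0$. This contradicts $c_{n-1}=\mathbf 0$. ■

**Lemma 13.** *For each regular $s$, at least $\sigma$ heads $u$ make $(u,s)$ simple.*

*Proof.* Let $P$ be the set of integers $1\le p<D/2$ such that $s_k=s_{k+p}$ for all $1\le k<D/2$. For $p,p'\in P$ we have $s_p=s_{p+p'}=s_{p'}$. Let $a^*$ be this common letter, or $0$ if $P$ is empty. If $s\ne\mathbf 0$, let $s_r$ be its first nonzero letter.

Keep only the heads that satisfy:

- $u_h\ne a^*$;
- $u_1\ne s_r$, if $s\ne\mathbf 0$ and $q\ge3$;
- $u_2\ne s_{r+1}$, if $s\ne\mathbf 0$ and $q=2$.

In the last condition, $r<D$ by regularity. At least $\gamma_qq^h$ heads are kept.

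Suppose that a kept head has $c_i=c_j$, where $i<j$ and $(i,j)\ne(0,n-1)$. By (R1), $j=n-1-t$ with $0\le t<h$. The window $c_j$ starts at position $h+1-t$ and contains $\min(t,D)$ letters of $u$.

For fixed $(i,j)$, the equation $c_i=c_j$ determines the letters of $u$ inside either window from the remaining letters. For $c_j$ this is done from left to right, and for $c_i$ from right to left. So if either window contains $k$ letters of $u$, there are at most $q^{h-k}$ solutions. We distinguish three cases and assign a *level* to $(i,j)$ in each.

*Case 1: $i\ge D$.* Write $i=n-1-t'$ with $t<t'\le h$. If $t'<D/2$, the equation gives $t'-t\in P$ and $u_h=s_{t'-t}=a^*$, which is excluded. Hence $t'\ge D/2$. The window $c_i$ contains $\min(t',D)$ letters of $u$. We assign level $t'$, and there are $t'$ choices of $t$.

*Case 2: $i<D$, and $c_j$ contains no nonzero letter of $u$.* Here $c_j=0^{D-i}x_1^i$. If $i\ge1$, its first nonzero letter is $s_r$, so $u_1=s_r$. If $i\ge2$, also $u_2=s_{r+1}$. The conditions on $u$ leave only $i=0$, or $q=2$ and $i=1$. In both cases $t\ge1$, because $(i,j)\ne(0,n-1)$ and $s$ is regular.

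If $t<D/2$, then $u_h=0$ and $s_1=\dots=s_{D-t-1}=0$. Every $p\in P$ is at most $D-t-1$, so $a^*=0=u_h$, which is excluded. Hence $t\ge D/2$. We assign level $t$, and there are at most two choices of $i$.

*Case 3: $i<D$, and $c_j$ contains a nonzero letter of $u$.* The first nonzero letter of $c_j$ is at position $j-i+1$, which must lie in $[h+1-t,h]$. This leaves at most $t$ choices of $i$ and gives $i\ge D+1-t$. If $t<D/2$, the window $c_i$ contains $\min(i,h)\ge\nu$ letters of $u$. We assign level $t$.

At each level $l\in[1,h]$ there are at most $2l+2\le4l$ pairs $(i,j)$. For each of them, one window contains at least $\max(\nu,\min(l,D))$ letters of $u$. The number of kept heads that fail, divided by $q^h$, is thus at most

$$4\Big(\nu^2q^{-\nu}+\sum_{l>\nu}lq^{-l}+h^2q^{-D}\Big)\le16\nu^2q^{-\nu}+4h^2q^{-D},$$

where we used $\sum_{l>\nu}lq^{-l}\le(\nu+2)q^{-\nu}$. ■

We now prove Lemma 2. The *slope at $s$* of an affine function is the vector of its coefficients of $\tau_{s,a}$, $a\ne0$. Let $r_s$ be the dimension of the space of slopes at $s$ of members of $F$.

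By (3), the values at the $q$ points $\tau(usb)$, $b\in\mathcal A$, determine the slope at $s$. So at least $r_s$ of these points lie in the support. By Lemmas 12 and 13, the support has at least $\sigma\sum_{s\text{ regular}}r_s$ points. This proves the lemma unless some nonzero $\varphi\in F$ has zero slope at every regular context. In that case we show that $\varphi$ alone is nonzero at $\sigma(d+1)$ points or more.

If $q\ge3$, then $\varphi$ is constant, and $|\mathcal M|\ge q^{D+1}\sigma\ge(d+1)\sigma$.

If $q=2$, then $\varphi$ depends only on the coordinate indexed by $(0^{D-1}1,1)$. For a simple pair this coordinate equals $u_2$, because $c_1=0^{D-1}1$ occurs once. So $\varphi$ is nonzero for one of the two values of $u_2$. There are $2^{h+D-2}$ pairs with that value. By (R1) and (R2), at most $hn2^{h-1}$ pairs are not simple. Lemma 12 then gives at least $2^h(2^{D-1}-hn)$ points where $\varphi\ne0$.

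Since $\sigma>0$, we have $h<2^{D/2}/5$. Hence $D\ge7$, $D+1\le2^{D/2}$, and $hn\le2^D/4$. The number of points is therefore at least $2^{h+D-2}\ge\sigma(d+1)$. ■

## Appendix B: Proof of Lemma 3

Call $(u,s)$ *clean* if each of $c_0,\dots,c_{h-1}$ occurs only once among $c_0,\dots,c_{n-1}$. By (R1) and (R2), at most $h^2H$ pairs are not clean.

For a context $c$, define the affine functions

$$\chi_{c,a}=\tau_{c,a}\quad(a\ne0),\qquad\chi_{c,0}=1-\sum_{a\ne0}\tau_{c,a}.$$

If $c$ occurs exactly once, $\chi_{c,a}$ indicates whether $a$ follows it. On all of $\mathcal M$ we have $|1-\chi_{c,a}|\le n$. For a head $v$, with contexts $c_i(v)$, put

$$f_v=\sum_{i=0}^{h-1}(n+1)^{h-1-i}\left(1-\chi_{c_i(v),v_{i+1}}\right).$$

Evaluate $f_v$ at $\tau(usb)$, where $(u,s)$ is clean. If $v=u$, every term vanishes. Otherwise, let $i+1$ be the first position at which $u$ and $v$ differ. The earlier terms vanish, term $i$ equals $(n+1)^{h-1-i}$, and the later terms sum to at least $1-(n+1)^{h-1-i}$. Thus $f_v\ge1$.

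Each $f_v$ is affine with integer coefficients. So for $t\neq0$, the vectors $(t^{f_v(\tau)}\varphi(\tau))_\tau$ with $\varphi\in\mathcal L$ form a space $T_{z_v}$. Form the matrix of these vectors, with $v$ ranging over the heads and $\varphi$ over a basis of $\mathcal L$. Keep the rows that come from clean pairs.

As $t\to0$, this matrix tends to a block diagonal matrix with one block for each head. By (3), the block of $u$ has rank at least $(q-1)\,|\{s:(u,s)\text{ clean}\}|$. Rank is lower semicontinuous, so $H$ general spaces $T_z$ span a space of dimension at least

$$(q-1)(q^DH-h^2H)=Hd-(q-1)h^2H.$$

By (4),

$$\sum_{k<H}\delta_k\le H\left(1+(q-1)h^2\right)\le h^2q^{h+1}.\qquad■$$

## Appendix C: Proof of Lemma 4

Suppose that $\delta_{k+1}=\delta_k=\delta>0$. We show that $k\ge\sigma$.

Choose $z_1,z_2,\dots$ with all coordinates algebraically independent over $\mathbb Q$, so that every finite subfamily has the general ranks. Write $T_i=T_{z_i}$ and $W_J=\sum_{j\in J}T_j$.

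Let $J$ and $J'$ be $k$-sets that avoid $i$ and differ in one element. Both $T_i\cap W_J$ and $T_i\cap W_{J'}$ equal $T_i\cap W_{J\cup J'}$, since all three have dimension $\delta$. By successive exchanges, the space

$$E_i=T_i\cap W_J$$

does not depend on the $k$-set $J$ avoiding $i$.

Let $U=\sum_iE_i$. Then $U\subseteq W_J$ for every $k$-set $J$. Indeed, $E_i\subseteq W_J$ by definition if $i\notin J$, and $E_i\subseteq T_i\subseteq W_J$ if $i\in J$.

Fix $J$ and write $y\in U$ as $\sum_{j\in J}y_j$ with $y_j\in T_j$. Given $i\in J$, obtain $J'$ by replacing $i$ with a new index. Both $y$ and the $y_j$ with $j\ne i$ lie in $W_{J'}$, so $y_i\in T_i\cap W_{J'}=E_i$. Hence $U=\sum_{j\in J}E_j$, and

$$\dim U\le k\delta.\tag{7}$$

The condition $\dim(U\cap T_z)\ge\delta$ is Zariski closed in $(\mathbb C^*)^d$ and holds at every $z_i$. These points are Zariski dense, because the values of any $l$ distinct monomials at $z_1,\dots,z_l$ form a nonsingular matrix. The condition therefore holds for every $z$.

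Choose $\omega\in\mathbb Z^d$ such that the numbers $\langle\omega,\tau\rangle$, $\tau\in\mathcal M$, are distinct. Let $G_t$ be the diagonal matrix with entries $t^{\langle\omega,\tau\rangle}$, and let $\mathbf 1=(1,\dots,1)$. Since $T_{t^\omega}=G_tT_{\mathbf 1}$,

$$\dim(G_t^{-1}U\cap T_{\mathbf 1})\ge\delta.$$

An echelon basis of $U$ shows that, as $t\to0$, the space $G_t^{-1}U$ converges to a coordinate subspace of the same dimension. The inequality is preserved in the limit. Thus some $\delta$-dimensional subspace of $\mathcal L$ has support of size at most $\dim U$. Lemma 2 and (7) give $\sigma\delta\le k\delta$. ■

## Appendix D: Proof of Lemma 5

Consider the map that sends $z$ to the span of $\Phi_t(z)$ and its partial derivatives. We show that its differential at $z=\mathbf 1$ is injective for $t=0$. By Lemma 1, it is then injective for small $t\ne0$, which proves the claim.

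In logarithmic coordinates, a tangent direction is a linear function $\lambda$ of $\tau$. If this direction is in the kernel, then $\lambda\varphi$ agrees on $\mathcal M$ with an affine function for every $\varphi\in\mathcal L$.

Fix $s$ and $b\ne0$, and take the heads $u=10^{h-1}$ and $u'=1^h$. Put

$$\alpha=e_{s,b},\qquad\beta=\tau(u's0)-\tau(us0).$$

The coordinates of $\beta$ sum to $h-1$, so $\beta\ne0$. By (3), $\mathcal M$ contains $\tau,\ \tau+\alpha,\ \tau+\beta$ and $\tau+\alpha+\beta$, where $\tau=\tau(us0)$. Taking the mixed second difference of $\lambda\varphi$, for every linear $\varphi$, gives

$$\lambda(\alpha)\beta+\lambda(\beta)\alpha=0.$$

Applying $\lambda$ gives $\lambda(\alpha)\lambda(\beta)=0$. If $\lambda(\beta)=0$, the displayed equation gives $\lambda(\alpha)=0$ as well. So $\lambda(e_{s,b})=0$ for all $(s,b)$, and $\lambda=0$. ■

## Appendix E: Proof of Lemma 8

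Let $L=\lceil\sqrt{2q^D}\,\rceil$, and let $y,y'$ be independent uniform words of length $L+D$. For $1\le i,j\le L$, consider the event that the $D$-letter windows starting at $y_i$ and $y'_j$ agree and the next letters differ. Its probability is $q^{-D}(1-1/q)$.

Two such events with the same $i-j$ are disjoint or independent. Two events with different $i-j$ are independent. Indeed, they depend on the differences $y_k-y'_l \bmod q$ along two diagonals, and the pairs of positions on two diagonals form a graph without cycles.

The number $Z$ of events that occur thus satisfies $\operatorname{Var}Z\le\mathbb EZ$ and $\mathbb EZ\ge1$. By the Cauchy-Schwarz inequality, $\Pr\{Z>0\}\ge1/2$.

Take a uniform word of length $M=4(L+D)\le16q^{D/2}$. Apply the last bound to its first and third quarters, and independently to its second and fourth. With probability at least $1/4$, the word has the form

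$$y_1\,c\,y_2\,c'\,y_3\,c\,y_4\,c'\,y_5,$$

where $c,c'\in\mathcal A^D$ and the subwords $y_2,y_4$ begin with different letters. Exchanging $y_2$ and $y_4$ gives a different, equivalent word. So there are at most $(3/4+1/8)q^M$ classes of length $M$.

Finally, cut a word of length $n$ into $\lfloor n/M\rfloor$ pieces of length $M$ and a remainder. Its class is determined by the classes of the pieces and the letters of the remainder. This gives at most $(7/8)^{\lfloor n/M\rfloor}q^n\le\rho q^n$ classes. ■
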